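# Robust multi-attribute quasi-concave choice functions: a short proof via Farkas' lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision maker's preferences are known only through pairwise comparisons, a prospect can be evaluated by the worst choice function consistent with them. Haskell, Huang and Xu reformulated this evaluation as a finite-dimensional program for increasing, quasi-concave, Lipschitz continuous choice functions. We give a short, self-contained proof of their theorem. The existing approach relies on upper subdifferentiability and on a representation of quasi-concave envelopes. Ours uses Farkas' lemma and one chain of inequalities, in which monotonicity, quasi-concavity and Lipschitz continuity each appear once. The proof is valid for every norm on the prospect space.

## 1 Introduction

A decision maker who faces uncertain outcomes may also be unable to say exactly how they should be ranked. Preference robust optimization (PRO) responds by collecting all choice functions compatible with the available information and guarding against the least favorable one. Since this collection is infinite-dimensional, the model becomes usable only after an exact finite reformulation has been found.

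Armbruster and Delage [2] obtain such reformulations for expected utility, and Delage and Li [4] do so for convex risk measures. In the concave and convex cases, the unknown function is replaced by its values and supporting affine functions at finitely many points.

Haskell, Huang and Xu [6] pass to quasi-concave choice functions of multi-attribute prospects, using "hockey stick" functions in place of affine ones. Their main result [6, Theorem 4.6] identifies the robust choice function with the value of a finite program. The proof partitions the ambiguity set by function values and treats the resulting inner and outer minimizations separately. It rests on a representation theorem [6, Theorem 4.3], which combines Plastria's upper subdifferentiability theorem [10] with a projection and separation argument for quasi-concave envelopes. The program also requires nonnegative slopes, and bounded slopes in the envelope, which that representation theorem does not supply.

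Haskell, Xu and Huang [7] develop the approach for lotteries. A version of the representation theorem that includes signs and slope bounds is recalled from that work in [12, Theorem 2.2]. Wu, Haskell, Huang and Xu [11, 12] build efficient algorithms on the same majorants, and describe the upper level sets of the worst-case function. Mukherjee, Patra, Johnson and Morita [9] characterize the finite data sets that admit a monotone quasi-convex interpolant when no Lipschitz bound is imposed.

In this paper we prove the theorem of [6] without any representation theorem. Once a choice function is fixed, the conditions on each slope in the program form a finite system of inequalities. If this system had no solution, Farkas' lemma would provide a direction in which to translate the elicited prospects. The translated prospects would contradict quasi-concavity.

The theorem belongs to [6], and our contribution is its proof, which has the following features.

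- **No subdifferential or envelope theory.** The only outside tool is Farkas' lemma or, for a general norm, the separation of a polyhedron from a ball. The sign and the size of the slopes are obtained together with their existence.
- **No nested minimization.** We convert feasible points into choice functions and back. The prospect being evaluated is handled by the same argument as the elicited prospects.
- **Arbitrary norms.** One proof covers the program printed in [6] and the supremum norm convention of [11, 12].

Several ingredients have precedents. Interpolating by a minimum of support functions goes back to Afriat [1], and Fostel, Scarf and Todd [5] prove Afriat's inequalities by linear programming duality. Translating prospects in proportion to their values appears in [12, Theorem 4.4], along the fixed direction $(1,\dots,1)$, in a description of level sets that is derived from the majorant representation. Here the direction comes from the infeasibility certificate, and the translation replaces that representation.

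Section 2 fixes notation and records the form of Farkas' lemma that we need. Section 3 recalls the model, Section 4 states and proves the theorem, and Section 5 concludes.

## 2 Preliminaries

A prospect is a map from a set $\Omega$ of states of nature to the attribute space $\mathbb R^n$. As in [6, Assumption 4.4], we take $\Omega$ to be finite, and we identify prospects with vectors in $\mathbb R^d$, where $d=n|\Omega|$. Inequalities between vectors are component-wise. Fix $L>0$ and a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$.

**Definition 2.1** (Properties of choice functions). A function $\rho:\mathbb R^d\to\mathbb R$ is

(i) *increasing* if $x\le y$ implies $\rho(x)\le\rho(y)$;

(ii) *quasi-concave* if its upper level sets are convex, or equivalently, if its value at a convex combination of finitely many points is at least the smallest of its values at those points;

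(iii) *$L$-Lipschitz* if $|\rho(x)-\rho(y)|\le L\|x-y\|$ for all $x,y$.

Each of these properties is preserved by a real-valued pointwise infimum. The set of admissible slopes is
$$
K\triangleq\{s\in\mathbb R^d:\ s\ge0,\ \|s\|_*\le L\}.
$$
The next lemma is a standard theorem of the alternative and does not involve choice functions.

**Lemma 2.2** (Farkas alternative). *Let $x\in\mathbb R^d$, let $F\subset\mathbb R^d$ be finite, and let $w_\theta>0$ for $\theta\in F$. At least one of the following holds.*

*(i) Some $s\in K$ satisfies $\langle s,\theta-x\rangle\ge w_\theta$ for all $\theta\in F$.*

*(ii) For some $u$ with $L\|u\|<1$, a convex combination $z$ of the points $\theta-w_\theta u$, $\theta\in F$, satisfies $z\le x$.*

When $\|\cdot\|=\|\cdot\|_1$, the set $K$ is the box $[0,L]^d$ and this is Farkas' lemma itself. Indeed, if the linear system (i) is infeasible, there are multipliers $\lambda\ge0$ and $u\ge0$ with $\sum\lambda_\theta(\theta-x)\le u$ and $L\|u\|_1<\sum\lambda_\theta w_\theta$. Scaling the last sum to one gives $\sum\lambda_\theta(\theta-w_\theta u-x)\le0$, which is (ii).

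For a general norm we use the separating hyperplane theorem [3, Section 2.5.1]: if $B,C\subset\mathbb R^d$ are nonempty, convex and disjoint, then $\sup_B\langle s,\cdot\rangle\le\inf_C\langle s,\cdot\rangle$ for some $s\ne0$.

*Proof.* If $F$ is empty, take $s=0$. Otherwise let
$$
B=\{u: L\|u\|<1\},\qquad C=\operatorname{conv}\{(\theta-x)/w_\theta:\theta\in F\}+\mathbb R^d_+ .
$$
If $u\in B\cap C$, then $\sum(\lambda_\theta/w_\theta)(\theta-w_\theta u-x)\le0$ for some convex weights $\lambda_\theta$, which gives (ii). If the sets are disjoint, separate them by a vector $s$ with $\|s\|_*=L$. The supremum over $B$ equals one, so $\langle s,\cdot\rangle\ge1$ on $C$. This gives the inequalities in (i). It also forces $s\ge0$, since $C+\mathbb R^d_+=C$. ∎

## 3 Robust preferences model

The elicited information is a finite family of pairs $(W_i,Y_i)_{i\in\mathcal I}$, in which $W_i$ is weakly preferred to $Y_i$. The ambiguity set of [6] is
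$$
\mathcal S\triangleq\left\{\rho:\mathbb R^d\to\mathbb R\ :\
\begin{array}{l}
\rho\text{ is increasing, quasi-concave and }L\text{-Lipschitz},\\
\rho(0)=0,\quad \rho(W_i)\ge\rho(Y_i)\ \ \forall i\in\mathcal I
\end{array}\right\}.
$$
Upper semi-continuity, which is also required in [6], follows from the Lipschitz condition. The set $\mathcal S$ contains the zero function.

**Definition 3.1** (Robust choice function). The robust value of a prospect $X$ against a benchmark $Y$ is
$$
\psi(X;\mathcal S,Y)\triangleq\inf_{\rho\in\mathcal S}\{\rho(X)-\rho(Y)\}.\tag{1}
$$

This value is finite, as it lies between $-L\|X-Y\|$ and $0$.

## 4 Support function representation

A *hockey stick function* is a function $z\mapsto\max\{\langle a,z\rangle+b,\,c\}$ with $a\in K$ and $b,c\in\mathbb R$. It is increasing because $a\ge0$, and $L$-Lipschitz because $\|a\|_*\le L$. It is quasi-concave because each of its upper level sets is a half-space, the whole space, or empty.

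### 4.1 Reformulation as a finite program

Let $\Theta\triangleq\{0,Y\}\cup\{W_i,Y_i:i\in\mathcal I\}$, and consider
$$
\begin{aligned}
\min_{a,b,c,s,v}\quad&\max\{\langle a,X\rangle+b,\ c\}-v_Y &&&&(2)\\
\text{s.t.}\quad&\max\{v_\theta+\langle s_\theta,\theta'-\theta\rangle,\ v_\theta\}\ge v_{\theta'},&&\forall\,\theta\ne\theta'\in\Theta,&&(3)\\
&\max\{\langle a,\theta\rangle+b,\ c\}\ge v_\theta,&&\forall\,\theta\in\Theta,&&(4)\\
&v_0=0,\quad v_{W_i}\ge v_{Y_i},&&\forall\, i\in\mathcal I,&&(5)\\
&a\in K,\quad s_\theta\in K,&&\forall\,\theta\in\Theta.&&(6)
\end{aligned}
$$
The variable $v_\theta$ stands for the value of the choice function at $\theta$. Constraint (3) asks that a hockey stick function through each data point lie above all the data. Constraint (4) asks the same of one more hockey stick function, which is used to evaluate $X$. Constraint (5) records the normalization and the comparisons, and (6) restricts the slopes. For $\|\cdot\|=\|\cdot\|_1$, this is exactly Problem (8)–(14) of [6].

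**Theorem 4.1** ([6, Theorem 4.6], for any norm). *For all prospects $X$ and $Y$, Problem (2)–(6) has optimal value $\psi(X;\mathcal S,Y)$.*

*Proof.* *Step 1: from a feasible point to a choice function.* Given a feasible point, put
$$
h(z)=\max\{\langle a,z\rangle+b,\ c\},\qquad
h_\theta(z)=\max\{v_\theta+\langle s_\theta,z-\theta\rangle,\ v_\theta\},
$$
and let $\rho$ be the pointwise minimum of $h$ and all the $h_\theta$. Then $\rho$ is increasing, quasi-concave and $L$-Lipschitz. At $\theta\in\Theta$ we have $h_\theta(\theta)=v_\theta$, while the other functions are at least $v_\theta$ by (3) and (4). Thus $\rho(\theta)=v_\theta$, and (5) gives $\rho\in\mathcal S$. Consequently
$$
\psi(X;\mathcal S,Y)\le\rho(X)-\rho(Y)\le h(X)-v_Y,
$$
and the right-hand side is the objective value of the given point.

*Step 2: from a choice function to a feasible point.* Let $\rho\in\mathcal S$. We claim that for every $x\in\mathbb R^d$ there is $s(x)\in K$ with
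$$
\max\{\rho(x)+\langle s(x),\theta-x\rangle,\ \rho(x)\}\ge\rho(\theta),\qquad\forall\,\theta\in\Theta.\tag{7}
$$
Put $w_\theta=\rho(\theta)-\rho(x)$ and $F=\{\theta\in\Theta:w_\theta>0\}$. Inequality (7) is automatic outside $F$, and on $F$ it is alternative (i) of Lemma 2.2. If alternative (ii) held, then monotonicity, quasi-concavity and Lipschitz continuity, in this order, would give
$$
\rho(x)\ \ge\ \rho(z)\ \ge\ \min_{\theta\in F}\rho(\theta-w_\theta u)\ \ge\ \min_{\theta\in F}\{\rho(\theta)-L\|u\|\,w_\theta\}\ >\ \rho(x).
$$
The last inequality holds because $L\|u\|<1$ and $w_\theta>0$. This contradiction proves the claim.

Now set
$$
v_\theta=\rho(\theta),\quad s_\theta=s(\theta),\quad a=s(X),\quad b=\rho(X)-\langle a,X\rangle,\quad c=\rho(X).
$$
Constraints (3) and (4) are (7) at $x\in\Theta$ and at $x=X$, respectively. Constraint (5) holds because $\rho\in\mathcal S$, and (6) holds by construction. The objective value is $\rho(X)-\rho(Y)$. Taking the infimum over $\rho\in\mathcal S$ completes the proof. ∎

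**Remark 4.2** (The norm). The definition of $\mathcal S$ in [6] does not name a norm, while the program there bounds the slopes in $\|\cdot\|_\infty$. The two norms need to be matched by duality. For example, let $d\ge2$, $\mathcal I=\emptyset$, $Y=0$ and $X=-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The printed program has the feasible point $v_0=0$, $s_0=0$, $a=L\mathbf 1$, $b=0$, $c=-Ld$, whose objective value is $-Ld$. If Lipschitz continuity is measured in the supremum norm, however, then $\psi(X;\mathcal S,Y)\ge-L$. For that norm the correct slope bound is $\|s\|_1\le L$, as in [12]. Theorem 4.1 covers both pairings.

**Remark 4.3** (The mixed-integer form). Each constraint in (3) and (4) has the form $\max\{P,Q\}\ge v$. In [6] it is replaced by $P+M\xi\ge v$ and $Q+M(1-\xi)\ge v$, with $\xi\in\{0,1\}$ and $M$ large. These inequalities always imply the original one. Conversely, the points built in Step 2 satisfy $|P-Q|\le L\operatorname{diam}(\Theta\cup\{X\})$. Hence every $M\ge L\operatorname{diam}(\Theta\cup\{X\})$ preserves the optimal value.

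### 4.2 The worst-case choice function

The two steps above also justify writing "min" in (2), and they identify a worst-case choice function.

**Corollary 4.4.** *Problem (2)–(6) has an optimal solution. The infimum in (1) is attained by a minimum of $|\Theta|+1$ hockey stick functions.*

*Proof.* As in [6, Proposition 3.3] and [11, Proposition 2.3], the function $\varphi=\psi(\cdot\,;\mathcal S,Y)$ inherits the properties of the functions $\rho-\rho(Y)$ whose infimum it is. It is increasing, quasi-concave and $L$-Lipschitz, it respects the elicited comparisons, and $\varphi(Y)=0$. Therefore $\varphi-\varphi(0)$ belongs to $\mathcal S$ and attains (1). Step 2 turns this function into an optimal solution. Step 1 turns that solution into a minimizer of the stated form. ∎

## 5 Conclusion

We have proved the finite reformulation of the robust quasi-concave choice function directly from Farkas' lemma. A feasible point yields a choice function by taking a minimum. A choice function yields a feasible point because an infeasibility certificate would produce prospects that are all strictly better than $x$, although one of their mixtures is dominated by $x$.

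The slopes in (7) could also be obtained from Plastria's theorem [10], in the refined form of [12, Theorem 2.2]. The proof above shows that the reformulation needs neither that global result nor the envelope theorem.
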